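\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathsf{regret}}
\newcommand{\rew}{\textsf{REW}}
\newcommand{\cu}{\overline{c}}
\newcommand{\cl}{\underline{c}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Sharp Regret Constants for Online Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the smallest possible coefficient of $\sqrt T$ in the regret of \emph{online non-convex optimization} with $L$-Lipschitz costs. The \emph{recursive exponential weighting} algorithm of Yang, Tan and Wong guarantees about $8n^{5/2}DL\sqrt T$ on an $n$-dimensional cube of side $D$. For a decision set of Gaussian width $w$, we show that the coefficient is at most $Lw$, with equality on an interval. Our main result is that it drops to at most $(1+o(1))Lw/\sqrt2$ for \emph{every} decision set whose width is large compared with its diameter. The proof uses the ultrametricity theorem for spin glasses. A lower bound shows that $1/\sqrt2$ cannot be improved: on the simplex, the minimax regret is $(1+o(1))L\sqrt{T\ln n}$. On high-dimensional cubes and balls, our two bounds are within a factor $1.29$.
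\end{abstract}

\section{Introduction}
In Online Convex Optimization \cite{Zinkevich}, a player repeatedly picks a point of a set $\K\subset\R^n$ and is then charged by a convex cost function. For the basic instances of this game, even the leading constant of the minimax regret is known. It is known for Euclidean balls \cite{ABRT} and for two experts \cite{Cover}, and for a large number $N$ of experts the regret is asymptotically $\sqrt{(T/2)\ln N}$ \cite{CFHHSW}.

Applications such as portfolio selection with transaction costs lead to costs that are Lipschitz but not convex. Exponential weighting then has regret $O(\sqrt{T\log T})$ \cite{MM,KBTB}. Yang, Tan and Wong \cite{YTW} removed the logarithm with their Recursive Exponential Weighting (\rew) algorithm. If $\K$ lies in a cube of side $D$, their bound is
\begin{equation}\label{eq:rew}
(8n^{5/2}+n^{3/2}+n^{1/2})\,DL\sqrt T+4n^{5/2}DL .
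\end{equation}
The exponent of $T$ is optimal, so any further improvement must be in the coefficient.

Several works address the order of this coefficient. Chaining algorithms bound regret by entropy integrals \cite{CL,CGGG}. Together with a packing argument, this method gives the order $nDL\sqrt T$ on the cube. Kleinberg, Slivkins and Upfal \cite{KSU} found the regret exponents of the stochastic problem on metric spaces. Suggala and Netrapalli \cite{SN} obtained regret $O(\sqrt T)$ by perturbing the leader, and nested exponential weights were analyzed in \cite{MMRZ}. None of these works determines a leading constant, and we know of no earlier sharp constant for non-convex Lipschitz costs on a continuous decision set.

This paper provides such constants. Let $\Delta$ be the diameter of $\K$, and let $w(\K)=\E\max_{x\in\K}g\cdot x$ be its Gaussian width, where $g$ is a standard Gaussian vector. We prove that, as $T\to\infty$, the minimax regret divided by $L\sqrt T$ lies between
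\begin{equation}\label{eq:main}
(1-\eps)\,\mathcal E(\K)-C_\eps\Delta
\qquad\text{and}\qquad
\min\Big\{w(\K),\ \Big(\tfrac1{\sqrt2}+\eps\Big)w(\K)+C_\eps\Delta\Big\}.
\end{equation}
Here $\mathcal E$ is an entropy integral defined in \eqref{eq:E}, and $C_\eps$ depends only on $\eps$. The factor $1$ is attained on the interval, which is the decision set of the experiment in \cite{YTW}. There we solve the game exactly for every $T$. The factor $1/\sqrt2$ is attained on the simplex, which is the decision set of portfolio selection.

The bound $w(\K)$ and the solution on the interval adapt classical arguments, namely the Sudakov--Fernique inequality and the contraction principle \cite{LT}. The main contribution is the factor $1/\sqrt2$. It cannot be seen by looking at two points, since a $1$-Lipschitz function can change by their full distance $r$. On a large set of points at mutual distance $r$, however, its mean squared change is at most about $r^2/2$. We perturb the weights in each layer of a recursive weighting algorithm, so that two competing decisions behave like two members of such a set. That this works for every decision set and every history follows from the Ghirlanda--Guerra identities \cite{GG} and Panchenko's ultrametricity theorem \cite{Pan}.

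\section{Problem Setting and the Regret Constant}
Let $\K\subset\R^n$ be compact, with Euclidean diameter $\Delta>0$. A \emph{strategy} computes a distribution $p_t$ on $\K$ from the past costs $f_1,\dots,f_{t-1}$. The decision is drawn from $p_t$, and then all of $f_t$ is revealed. Writing $p(f)=\int f\,dp$, the minimax regret is
\[
\reg_T(\K)=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T}\Big\{\sum_{t=1}^Tp_t(f_t)-\min_{x\in\K}\sum_{t=1}^Tf_t(x)\Big\},
\]
where each $f_t$ is $L$-Lipschitz for the Euclidean norm.

Regret is proportional to $L$, so we set $L=1$ from now on. In \cite{YTW} the costs also lie in a range $[0,B]$. Our upper bounds hold for every $B$. Our lower bounds hold when $B\ge L\Delta$, because adding a constant to a cost does not affect the regret. The quantities of interest are
\[
\cu(\K)=\limsup_{T\to\infty}\frac{\reg_T(\K)}{\sqrt T},\qquad
\cl(\K)=\liminf_{T\to\infty}\frac{\reg_T(\K)}{\sqrt T}.
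\]

\section{Perturbed Recursive Exponential Weighting Online Algorithm}
We first reduce to a finite decision set and arrange it in layers. We then construct the perturbation, state the algorithm and bound its regret.

\subsection{Set Discretization}
\begin{lemma}\label{lem:finite}
Let $\alpha,\gamma\ge0$. If $\cu(\K)\le\alpha w(\K)+\gamma\Delta$ holds for all finite sets in all dimensions, then it holds for all compact sets.
\end{lemma}
\begin{proof}
Cut $\K$ by a grid of side $\delta/\sqrt n$ into non-empty pieces $\K_1,\dots,\K_m$, and pick $z_i\in\K_i$. Run \rew\ on each piece, and let $\ell_t(i)$ be the expected cost of the $i$-th copy. By \eqref{eq:rew}, each copy has regret at most $C_n\delta\sqrt T$ on its piece. Since $|\ell_t(i)-f_t(z_i)|\le\delta$,
\[
|\ell_t(i)-\ell_t(j)|^2\le\|z_i-z_j\|^2+2\lambda^2,\qquad\text{where }\lambda^2=2\delta(\Delta+\delta).
\]
Thus $\ell_t$ is $1$-Lipschitz on the finite set $\K'=\{(z_i,\lambda e_i):i\le m\}\subset\R^{n+m}$. Using a strategy for $\K'$ to choose among the copies gives $\cu(\K)\le\cu(\K')+C_n\delta$. The diameter of $\K'$ is at most $\Delta+2\delta$, and $w(\K')\le w(\K)+\lambda\sqrt{2\ln m}$. As $\ln m=O(\ln(1/\delta))$, the claim follows on letting $\delta\to0$.
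\end{proof}

For the rest of the construction, $\K$ is finite.

\subsection{Set Partition}
A \emph{partition tree} has root $\K$ and singletons as leaves, and the children of each internal node $v$ partition $v$. Let $\deg v$ be the number of children.

We use Talagrand's majorizing measure theorem \cite[Theorem 2.4.1]{Tal}. It gives a universal constant $C_0\ge1$ and successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\K$ such that $|\mathcal A_j|\le2^{2^j}$ and
\begin{equation}\label{eq:mm}
\sum_{j\ge0}2^{j/2}\Delta_j(x)\le C_0w(\K)\qquad\text{for all }x\in\K,
\end{equation}
where $\Delta_j(x)$ is the diameter of the cell of $\mathcal A_j$ containing $x$. By keeping only every $M$-th partition, we make this sum a small fraction of $w(\K)$. It will enter the regret only as an error term.

\begin{lemma}\label{lem:tree}
Let $M\ge2$ be an integer and $\Lambda\ge1$. There is a partition tree with a number $\rho_v>0$ at each internal node $v$, such that $v$ has diameter at most $2^M\rho_v$, its children have diameter at most $\rho_v$, and
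\[
\Sigma:=\max_{x\in\K}\sum_{\text{internal }v\ni x}\rho_v\sqrt{\Lambda+\ln\deg v}\ \le\ \frac{7C_0}{M}\,w(\K)+C(M,\Lambda)\,\Delta .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:mm}, each $x$ has a residue $a(x)\in\{0,\dots,M-1\}$ for which the indices $j_l=a(x)+lM$ satisfy $\sum_{l\ge0}2^{j_l/2}\Delta_{j_l}(x)\le C_0w(\K)/M$. Put $\rho_0(x)=\Delta$. For $l\ge1$, let $\rho_l(x)$ be the smallest of the numbers $2^{-i}\rho_{l-1}(x)$, $0\le i\le M$, that is at least $\Delta_{j_l}(x)$. The choice $i=0$ qualifies by induction, and
\begin{equation}\label{eq:rho}
\rho_l(x)\le2\Delta_{j_l}(x)+2^{-M}\rho_{l-1}(x).
\end{equation}

Layer $0$ is the root. For $l\ge1$, put two points in the same layer-$l$ node if they have the same residue, the same cell of $\mathcal A_{j_{l-1}}$, and the same $\rho_1,\dots,\rho_l$. These partitions are nested. Stop at a layer consisting of singletons, which exists by \eqref{eq:mm} since $\K$ is finite. For an internal node $v$ in layer $l$, let $\rho_v$ be the common value of $\rho_l$. Its children have diameter at most $\rho_l$. If $l\ge1$, then $v$ has diameter at most $\rho_{l-1}\le2^M\rho_l$, and the root has diameter $\rho_0$.

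Fix $x$, and let $\sigma$ be the sum of $2^{j_l/2}\rho_l(x)$ over the internal layers $l\ge1$. By \eqref{eq:rho},
\[
\sigma\le2C_0w(\K)/M+2^{-M/2}\big(\sigma+2^{j_0/2}\Delta\big),
\]
so $\sigma\le4C_0w(\K)/M+2\Delta$. A node in layer $l\ge1$ has at most $(M+1)2^{2^{j_l}}$ children, so $\ln\deg v\le2\cdot2^{j_l}$. The layers $l\ge1$ with $2^{j_l}\ge\Lambda$ therefore contribute at most $\sqrt3\,\sigma$. There are at most $\log_2\Lambda$ other layers $l\ge1$, each contributing at most $\sqrt{3\Lambda}\,\Delta$. The root has at most $M(M+1)2^{2^M}$ children, so its contribution is also at most $C(M,\Lambda)\Delta$.
\end{proof}

\subsection{Perturbation of the Weights}
Given scores $W\in\R^m$ and a random vector $\xi\in\R^m$, let $i_1,i_2,\dots$ be independent draws with probabilities proportional to $\exp(W_i+\xi_i)$. We write $\langle\cdot\rangle$ for the average over these draws, with $\xi$ fixed.

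\begin{lemma}\label{lem:half}
For every $\kappa>0$ there is $\Lambda\ge1$ with the following property. Let $z_1,\dots,z_m$ be points of a Euclidean space with pairwise distances at most $\rho$. Then there is a random vector $\xi$, with $\E\xi_i=0$ and $\E e^{\xi_i}\le e^\Lambda$, such that for every $W\in\R^m$ and every $1$-Lipschitz $f$,
\begin{equation}\label{eq:half}
\E\big\langle(f(z_{i_1})-f(z_{i_2}))^2\big\rangle\le\tfrac12\,\E\big\langle\|z_{i_1}-z_{i_2}\|^2\big\rangle+\kappa\rho^2 .
\end{equation}
\end{lemma}

The proof uses Panchenko's theorem \cite{Pan}. Combined with the Dovbysh--Sudakov representation \cite[Chapter 1]{PanBook}, it reads as follows.

\begin{quote}
Let $(R_{ll'})_{l,l'\ge1}$ be a random symmetric positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that for all $k\ge2$, all bounded measurable functions $F$ of $(R_{ll'})_{l,l'\le k}$ and all bounded measurable $\chi$,
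\begin{equation}\label{eq:gg}
k\,\E[F\chi(R_{1,k+1})]=\E F\cdot\E\chi(R_{12})+\sum_{l=2}^k\E[F\chi(R_{1l})].
\end{equation}
Then $R_{12}\ge\min\{R_{13},R_{23}\}$ almost surely.
\end{quote}

Step 1 below is the standard derivation of the Ghirlanda--Guerra identities \eqref{eq:gg}; see \cite[Section 3.2]{PanBook}. We include it because we need uniformity in the points and the scores, and because our $F$ also depends on $f$.

\begin{proof}[Proof of Lemma \ref{lem:half}]
Scale so that $\rho=1$. For $j\ge1$, let $g_j\in\R^m$ be independent centered Gaussian vectors with covariances $\exp(-j\|z_i-z_{i'}\|^2)$. Let $\omega_j$ be independent and uniform on $[1,2]$. For an integer $s\ge1$, put
\[
\xi=s\sum_{j\ge1}2^{-j}\omega_jg_j .
\]
The moment conditions hold with $\Lambda=s^2$. We show that some $s$, depending only on $\kappa$, gives \eqref{eq:half}. Write $R_{ll'}=\exp(-\|z_{i_l}-z_{i_{l'}}\|^2)$, and let $\E_g$ denote expectation with $\omega$ fixed.

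\emph{Step 1: approximate identities.} Fix $j$, put $\lambda=s2^{-j}$, and define
\[
\gamma_j(\omega)=\lambda^{-1}\,\E_g\big\langle\,|g_j(i_1)-\E_g\langle g_j(i_1)\rangle|\,\big\rangle .
\]
For any function $F$ of $(i_1,\dots,i_k)$, Gaussian integration by parts gives
\[
\E_g\langle F\,g_j(i_1)\rangle=\lambda\omega_j\,\E_g\Big\langle F\Big(\sum_{l=1}^kR_{1l}^j-kR_{1,k+1}^j\Big)\Big\rangle .
\]
In particular, $\E_g\langle g_j(i_1)\rangle=\lambda\omega_j(1-\E_g\langle R_{12}^j\rangle)$. Multiply this by $\E_g\langle F\rangle$ and subtract. Since $\omega_j\ge1$,
\begin{equation}\label{eq:agg}
\Big|k\,\E_g\langle FR_{1,k+1}^j\rangle-\E_g\langle F\rangle\,\E_g\langle R_{12}^j\rangle-\sum_{l=2}^k\E_g\langle FR_{1l}^j\rangle\Big|\le\|F\|_\infty\,\gamma_j(\omega).
\end{equation}

To bound $\gamma_j$, regard $\psi=\ln\sum_ie^{W_i+\xi_i}$ as a function of $u=\omega_j\in[0,3]$, and let $\bar\psi=\E_g\psi$. Both functions are convex. We have $\psi'=\lambda\langle g_j\rangle$, $\psi''=\lambda^2\langle(g_j-\langle g_j\rangle)^2\rangle$ and $0\le\bar\psi'(u)\le u\lambda^2$. Hence
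\begin{equation}\label{eq:thermal}
\int_1^2\E_g\big\langle(g_j-\langle g_j\rangle)^2\big\rangle\,du\le2 .
\end{equation}
Each $\xi_i$ has variance at most $3s^2$, so the Gaussian Poincar\'e inequality gives $\E_g|\psi-\bar\psi|\le2s$. For $u\in[1,2]$ and $0<y\le1$, comparing derivatives with difference quotients gives
\[
|\psi'(u)-\bar\psi'(u)|\le\bar\psi'(u+y)-\bar\psi'(u-y)+\frac1y\sum_{u'\in\{u-y,\,u,\,u+y\}}|\psi(u')-\bar\psi(u')| .
\]
Thus $\int_1^2\E_g|\psi'-\bar\psi'|\,du\le6y\lambda^2+6s/y$. Taking $y=s^{-1/2}$ and using \eqref{eq:thermal},
\[
\E\gamma_j\le\frac{\sqrt2}{\lambda}+6y+\frac{6s}{y\lambda^2}\le\frac{14\cdot4^j}{\sqrt s}.
\]
So $\Gamma(\omega)=\sum_j8^{-j}\gamma_j(\omega)$ has mean at most $14/\sqrt s$, whatever the points and the scores.

\emph{Step 2: a limiting array.} Suppose that for every $s$, \eqref{eq:half} fails for some points, scores and $f$. We may assume that $f$ takes values in $[0,1]$ on these points. Put $y_l=f(z_{i_l})$ and $d_{ll'}=\sqrt{-\ln R_{ll'}}$. The quantity
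\[
e(\omega)=\E_g\big\langle(y_1-y_2)^2-\tfrac12d_{12}^2\big\rangle
\]
is at most $1/2$ and has mean greater than $\kappa$. Hence $\Pr[e\ge\kappa/2]>\kappa$. By Markov's inequality, we can fix $\omega$ with $e(\omega)\ge\kappa/2$ and $\Gamma(\omega)\le14/(\kappa\sqrt s)$.

Under $\E_g\langle\cdot\rangle$, the arrays $(R_{ll'},y_l)_{l,l'\ge1}$ take values in a compact metrizable product space. They converge in law along a subsequence $s\to\infty$. From now on, the same letters denote the limit. Its law is permutation invariant, and $R$ is positive semidefinite with unit diagonal. Moreover $|y_l-y_{l'}|\le d_{ll'}\le1$ almost surely, and
\begin{equation}\label{eq:contra}
\E(y_1-y_2)^2\ge\tfrac12\,\E d_{12}^2+\kappa/2 .
\end{equation}

By \eqref{eq:agg}, identity \eqref{eq:gg} holds for polynomials $\chi$ and continuous functions $F$ of $(R_{ll'},y_l)_{l,l'\le k}$. Its two sides integrate $F\otimes\chi$ against two finite measures on a compact space. These measures must coincide, so \eqref{eq:gg} holds for all bounded measurable $\chi$ and $F$, where $F$ may depend on $y_1,\dots,y_k$. By Panchenko's theorem, $d$ satisfies the ultrametric inequality $d_{ll'}\le\max\{d_{ll''},d_{l'l''}\}$ almost surely.

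\emph{Step 3: from two points to many.} Let $\zeta(r)=\Pr[d_{12}\le r]$. Take $0\le a<b$ with $\zeta(a)<\zeta(b)$, and let
\[
E_k=\{a<d_{ll'}\le b\ \text{ for all }l<l'\le k\}.
\]
On $E_k$, ultrametricity has two consequences. If $d_{l,k+1}\le b$ for one $l\le k$, then this holds for all $l\le k$. Also, $d_{l,k+1}\le a$ holds for at most one $l\le k$. Therefore
\[
\one_{E_{k+1}}=\one_{E_k}\Big(\one[d_{1,k+1}\le b]-\sum_{l=1}^k\one[d_{l,k+1}\le a]\Big).
\]
Multiply by $Z=1$ or by $Z=(y_1-y_2)^2$, and apply \eqref{eq:gg} with $F=Z\one_{E_k}$ to each term. By permutation invariance, any index $l\le k$ can take the role of $1$ in \eqref{eq:gg}. We get
\[
\E[Z\one_{E_{k+1}}]=\Big(\frac{\zeta(b)+k-1}{k}-\zeta(a)\Big)\E[Z\one_{E_k}].
\]
The factor is the same for both choices of $Z$, and it is at least $\zeta(b)-\zeta(a)>0$. So $\E[(y_1-y_2)^2\mid E_k]$ does not depend on $k\ge2$.

On $E_k$, the numbers $y_1,\dots,y_k$ lie in an interval of length $b$, so their empirical variance is at most $b^2/4$. The average of $(y_l-y_{l'})^2$ over distinct pairs is then at most $kb^2/(2(k-1))$. Using permutation invariance and letting $k\to\infty$,
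\[
\E[(y_1-y_2)^2\mid a<d_{12}\le b]\le b^2/2 .
\]
Sum over a partition of $(0,1]$ into intervals $(a,b]$, and let its mesh tend to $0$. Since $y_1=y_2$ when $d_{12}=0$, we obtain $\E(y_1-y_2)^2\le\frac12\E d_{12}^2$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{The Perturbed \rew\ Online Algorithm}
Fix $\eps\in(0,1]$, and put $\theta=(1+\eps)/2$ and $M=\lceil200C_0/\eps^2\rceil$. Take $\Lambda$ from Lemma \ref{lem:half} with $\kappa=4^{-M}$, and then the tree from Lemma \ref{lem:tree}. Pick a point $z_u$ in every node $u$. For an internal node $v$, let $\xi^v$ be the vector of Lemma \ref{lem:half} for the points $z_u$ of its children, with $\rho=2^M\rho_v$. The error term in \eqref{eq:half} is then $\rho_v^2$.

Put $\beta_v=\sqrt{\Lambda+\ln\deg v}\,/\rho_v$. For $U\in\R^\K$, define scores from the leaves upward:
\begin{equation}\label{eq:phi}
\Phi_{\{x\}}(U)=U(x),\qquad
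\Phi_v(U)=\frac1{\beta_v}\,\E\ln\sum_{u\text{ child of }v}\exp\big(\beta_v\Phi_u(U)+\xi^v_u\big).
\end{equation}
Without $\xi^v$, these are the nested logit scores used in \cite{MMRZ}. Algorithm \ref{alg} descends through the layers in the manner of \rew.

\begin{algorithm}[ht]
\caption{Perturbed Recursive Exponential Weighting}\label{alg}
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\State Draw a standard Gaussian vector $g$
\State Set $U(x)=-T^{-1/2}\sum_{t'<t}f_{t'}(x)+\sqrt{\theta(1-t/T)}\;g\cdot x$ for $x\in\K$
\State Compute the scores \eqref{eq:phi}, and let $v$ be the root
\While{$v$ is not a leaf}
\State Draw a fresh copy of $\xi^v$
\State Move to a child $u$ with probability proportional to $\exp(\beta_v\Phi_u(U)+\xi^v_u)$
\EndWhile
\State Play the point of $v$ and observe $f_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis for Perturbed \rew}
Let $\pi_1,\dots,\pi_n\in\R^\K$ be the coordinate functions. The next lemma combines the heat-equation potential of Kobzar, Kohn and Wang \cite{KKW} with the second-derivative comparison in Chatterjee's proof of the Sudakov--Fernique inequality \cite{Cha}.

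\begin{lemma}\label{lem:heat}
Let $\Phi:\R^\K\to\R$ be smooth with bounded derivatives of orders one to three, and suppose that $\nabla\Phi$ is always a probability vector. Write $Q_U(h)=h^\top\nabla^2\Phi(U)h$. Suppose that $\theta,a,b\ge0$ satisfy, for all $U$ and all $1$-Lipschitz $f$,
\[
\max U\le\Phi(U)\le\max U+a,\qquad Q_U(f)\le\theta\sum_{i=1}^nQ_U(\pi_i)+b .
\]
Then $\cu(\K)\le\sqrt\theta\,w(\K)+a+b/2$.
\end{lemma}
\begin{proof}
Normalize the costs so that $\min f_t=0$. Put $G(x)=g\cdot x$ and $V(U,\tau)=\E\,\Phi(U+\sqrt{\theta\tau}\,G)$. Let $U_t=-T^{-1/2}\sum_{t'\le t}f_{t'}$ and $\tau_t=1-t/T$. We play $p_t=\nabla_UV(U_{t-1},\tau_t)$.

Let $\bar Q$ be the expectation of $Q_U$ at $U=U_{t-1}+\sqrt{\theta\tau_t}\,G$. Taylor's formula gives
\begin{align*}
V(U_t,\tau_t)&=V(U_{t-1},\tau_t)-T^{-1/2}p_t(f_t)+\frac{\bar Q(f_t)}{2T}+O(T^{-3/2}),\\
V(U_{t-1},\tau_{t-1})&=V(U_{t-1},\tau_t)+\frac{\theta}{2T}\sum_i\bar Q(\pi_i)+O(T^{-3/2}).
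\end{align*}
The second line uses $V(U,\tau_{t-1})=\E V(U+\sqrt{\theta/T}\,G,\tau_t)$. The implied constants depend only on $\K$, $\Phi$ and $\theta$. Subtracting and summing over $t$,
\[
T^{-1/2}\sum_tp_t(f_t)+\Phi(U_T)\le V(0,1)+b/2+O(T^{-1/2}).
\]
Finally, $\Phi(U_T)\ge-T^{-1/2}\min_x\sum_tf_t(x)$ and $V(0,1)\le\sqrt\theta\,w(\K)+a$.
\end{proof}

\begin{lemma}\label{lem:root}
The root score $\Phi$ of \eqref{eq:phi} satisfies the hypotheses of Lemma \ref{lem:heat} with $\theta=(1+\eps)/2$, $a=\Sigma$ and $b=25\Sigma/\eps$.
\end{lemma}
\begin{proof}
The function $\Phi$ is a finite composition of smooth functions with bounded derivatives. Jensen's inequality and the moment conditions on $\xi^v$ give
\[
\max_u\Phi_u\le\Phi_v\le\max_u\Phi_u+(\Lambda+\ln\deg v)/\beta_v,
\]
where $u$ ranges over the children of $v$. Iterating yields $a=\Sigma$.

Let $\langle\cdot\rangle_v$ average over independent children $u_1,u_2$ of $v$, drawn with probabilities proportional to $\exp(\beta_v\Phi_u+\xi^v_u)$. Write $p^v=\nabla\Phi_v(U)$. By the chain rule, $p^v=\E\langle p^{u_1}\rangle_v$, so $p^v$ is a probability vector supported on $v$. It is the law of the leaf that Algorithm \ref{alg} reaches from $v$. Hence the algorithm plays the strategy of Lemma \ref{lem:heat}. Differentiating again and unrolling the recursion gives, with $p=\nabla\Phi(U)$,
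\begin{equation}\label{eq:hess}
Q_U(h)=\sum_{\text{internal }v}p(v)\,\frac{\beta_v}2\,\E\big\langle(p^{u_1}(h)-p^{u_2}(h))^2\big\rangle_v .
\end{equation}

Let $\mu_u\in\R^n$ be the mean of $p^u$, and define $\alpha_v,\sigma_v\ge0$ by
\[
\alpha_v^2=\E\big\langle(p^{u_1}(f)-p^{u_2}(f))^2\big\rangle_v,\qquad
\sigma_v^2=\E\big\langle\|\mu_{u_1}-\mu_{u_2}\|^2\big\rangle_v .
\]
For each child $u$ of $v$, both $|p^u(f)-f(z_u)|$ and $\|\mu_u-z_u\|$ are at most $\rho_v$. Lemma \ref{lem:half} and the triangle inequality in $L^2$ give
\[
\alpha_v\le2\rho_v+\sqrt{\tfrac12(\sigma_v+2\rho_v)^2+\rho_v^2}\le\frac{\sigma_v}{\sqrt2}+5\rho_v .
\]
Hence $\alpha_v^2\le\theta\sigma_v^2+50\rho_v^2/\eps$. By \eqref{eq:hess}, $\sum_iQ_U(\pi_i)=\sum_vp(v)\beta_v\sigma_v^2/2$. Therefore
\[
Q_U(f)\le\theta\sum_iQ_U(\pi_i)+\frac{25}\eps\sum_{x\in\K}p(x)\sum_{\text{internal }v\ni x}\beta_v\rho_v^2,
\]
and each inner sum is at most $\Sigma$.
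\end{proof}

These lemmas give our main upper bound.

\begin{theorem}\label{thm:upper}
Every compact $\K\subset\R^n$ satisfies $\cu(\K)\le w(\K)$. Moreover, for every $\eps\in(0,1]$ there is a constant $C_\eps$, independent of $n$ and $\K$, such that
\[
\cu(\K)\le\Big(\frac1{\sqrt2}+\eps\Big)w(\K)+C_\eps\Delta .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:finite}, we may assume that $\K$ is finite. For the first bound, take $\Phi(U)=\beta^{-1}\ln\sum_xe^{\beta U(x)}$. Then $Q_U(h)=\frac\beta2\sum_{x,x'}p(x)p(x')(h(x)-h(x'))^2$. So Lemma \ref{lem:heat} applies with $\theta=1$, $b=0$ and $a=\beta^{-1}\ln|\K|$, and we let $\beta\to\infty$.

For the second bound, Lemmas \ref{lem:heat} and \ref{lem:root} give
\[
\cu(\K)\le\Big(\frac1{\sqrt2}+\frac\eps2\Big)w(\K)+\frac{14\Sigma}{\eps}.
\]
By Lemma \ref{lem:tree} and the choice of $M$, the last term is at most $\frac\eps2w(\K)+14C(M,\Lambda)\Delta/\eps$. Both $M$ and $\Lambda$ depend only on $\eps$.
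\end{proof}

\section{Regret Lower Bounds}
\subsection{The Exact Regret on an Interval}
Let $S_k$ be a sum of $k$ independent uniform signs. The strategy below is a random playout \cite{CS,RSS}. Its analysis is a one-step version of the contraction principle.

\begin{theorem}\label{thm:line}
For every $T$, we have $\reg_T([0,D])=\frac D2\,\E|S_T|$, and linear costs already force this regret. In particular, $\cl=\cu=D/\sqrt{2\pi}=w([0,D])$.
\end{theorem}
\begin{proof}
Take $f_t(x)=\pm x$ with independent uniform signs. Every strategy has expected cost $0$, and the best point has expected cost $D\,\E\min\{S_T,0\}=-\frac D2\E|S_T|$.

For the converse, let $F_t=f_1+\dots+f_t$ and $m_t(y)=\min_{x\in[0,D]}\{F_t(x)+yx\}$. In round $t$, draw $S$ distributed as $S_{T-t}$, put $m_\pm=m_{t-1}(S\pm1)$, and play $x_t=(m_+-m_-)/2\in[0,D]$. For every $x\in[0,D]$,
\[
F_{t-1}(x)+Sx\ge\max\{m_+-x,\ m_-+x\}=\frac{m_++m_-}2+|x-x_t| .
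\]
Add $f_t(x)\ge f_t(x_t)-|x-x_t|$, minimize over $x$, and average over $S$. This gives
\[
\E\,m_t(S_{T-t})\ge\E\,m_{t-1}(S_{T-t+1})+\E f_t(x_t).
\]
Summing over $t$ yields $\sum_t\E f_t(x_t)\le\min F_T-\E\,m_0(S_T)=\min F_T+\frac D2\E|S_T|$. The last claim follows from $\E|S_T|\sim\sqrt{2T/\pi}$.
\end{proof}

\subsection{A Tournament for General Decision Sets}
For a probability measure $\nu$ on $\K$, let $X,X'$ be independent with law $\nu$. Define
\begin{equation}\label{eq:E}
H_\nu(r)=-\ln\Pr\big[\|X-X'\|<r\big],\qquad
\mathcal E(\K)=\sup_\nu\Big(\int_0^\infty rH_\nu(r)\,dr\Big)^{1/2}.
\end{equation}
The usual lower bound plays the expert game of \cite{CFHHSW} on a single packing. We instead start from a random code, in the spirit of Shannon \cite{Sha}, and eliminate its points in stages. As the survivors become sparser, the adversary can use larger cost differences.

\begin{theorem}\label{thm:lower}
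For every $\eps\in(0,1)$ there is a constant $C_\eps$ such that every compact $\K$ satisfies $\cl(\K)\ge(1-\eps)\,\mathcal E(\K)-C_\eps\Delta$.
\end{theorem}
\begin{proof}
Let $a_N\sim\sqrt{2\ln N}$ be the expected maximum of $N$ independent standard Gaussians. Choose $N=N(\eps)\ge2$ so that
\begin{equation}\label{eq:N}
(1-1/N)\,a_N-\sqrt{2\ln N}/N\ge(1-\eps)\sqrt{2\ln N}.
\end{equation}
Fix $\nu$. For $h>0$, let $r(h)\in[0,\Delta]$ be the largest $r$ with $\Pr[\|X-X'\|<r]\le e^{-h}$, and put $r_j=r((j+2)\ln N)$. The function $r(h)$ is non-increasing, and $\int_0^\infty r(h)^2dh=2\int_0^\infty rH_\nu(r)\,dr$ by Fubini's theorem. Hence
\begin{equation}\label{eq:sum}
\frac{\ln N}2\sum_{j\ge1}r_j^2\ge\int_0^\infty rH_\nu(r)\,dr-\frac32\Delta^2\ln N .
\end{equation}
It suffices to show that $\cl(\K)\ge(1-\eps)\big(\frac{\ln N}2\sum_{j\le k}r_j^2\big)^{1/2}$ for every $k$. We may assume that $r_1>0$.

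Place independent samples from $\nu$ at the leaves of a complete $N$-ary tree of depth $k$. The adversary plays phases $j=k,k-1,\dots,1$, in this order. Phase $j$ lasts $T_j=\lfloor Tr_j^2/\sum_{i\le k}r_i^2\rfloor$ rounds, and leftover rounds have cost zero.

When phase $j$ starts, each node $u$ of depth $j$ holds a point $z_u$. Call $u$ \emph{isolated} if $\|z_u-z_{u'}\|\ge r_j$ for all other nodes $u'$ of depth $j$. For any signs $\sigma=(\sigma_u)$ on the nodes of depth $j$, the values $-r_j\sigma_u/2$ on the isolated points form a $1$-Lipschitz function. Extend it to a $1$-Lipschitz function $\varphi_\sigma:\K\to[-r_j/2,r_j/2]$. In each round, draw fresh uniform signs $\sigma$ and use the cost
\[
f_t=\tfrac12(\varphi_\sigma-\varphi_{-\sigma}).
\]
It has the prescribed values on isolated points, and conditional mean zero at every point of $\K$. So every strategy has expected cost zero. When the phase ends, each node of depth $j-1$ inherits the point of its child with the largest sum of signs, with ties broken in a fixed order. Let $z^*$ be the point that reaches the root.

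Consider phase $j$, and let $v$ be the node of depth $j-1$ through which $z^*$ passes. This node is determined by the signs of later phases. All selections depend on signs alone, so the points held at depth $j$ are independent samples from $\nu$, independent of $v$. The probability that some child of $v$ is not isolated is therefore at most $N\cdot N^j\cdot N^{-(j+2)}=1/N$.

Condition on the leaf samples and on the signs of all other phases. If every child of $v$ is isolated, the central limit theorem shows that the expected cost of $z^*$ in phase $j$ is $-\frac{r_j}2\sqrt{T_j}\,(a_N+o(1))$. Otherwise, $z^*$ is one of $N$ fixed points. The costs of each are independent across rounds, centered, and bounded by $r_j/2$. By the sub-Gaussian maximal inequality, the expected cost of $z^*$ is then at most $\frac{r_j}2\sqrt{2T_j\ln N}$.

By \eqref{eq:N}, the expected regret is thus at least
\[
(1-\eps-o(1))\sqrt{\frac{\ln N}2}\,\sum_{j\le k}r_j\sqrt{T_j}.
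\]
Since $\sum_jr_j\sqrt{T_j}\sim(T\sum_{j\le k}r_j^2)^{1/2}$, this is the required bound. By \eqref{eq:sum}, the theorem holds with $C_\eps=\sqrt{(3/2)\ln N}$.
\end{proof}

\section{Numerical Values of the Constants}
We now evaluate both sides of \eqref{eq:main} for the standard decision sets.

\begin{theorem}\label{thm:examples}
As $n\to\infty$, the following bounds hold up to factors $1+o(1)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Decision set & Lower bound on $\cl$ & Upper bound on $\cu$\\
\midrule
Probability simplex & $\sqrt{\ln n}$ & $\sqrt{\ln n}$\\
Euclidean unit ball & $\sqrt{(1-\ln2)\,n}\approx0.554\sqrt n$ & $\sqrt{n/2}\approx0.707\sqrt n$\\
Cube $[0,D]^n$ & $nD\sqrt{(2\ln2-1)/8}\approx0.220\,nD$ & $nD/(2\sqrt\pi)\approx0.282\,nD$\\
\bottomrule
\end{tabular}
\end{center}
The first row holds for every compact subset of the $\ell_1$ unit ball that contains the coordinate vectors. In particular, $1/\sqrt2$ in Theorem \ref{thm:upper} cannot be replaced by a smaller number.
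\end{theorem}
\begin{proof}
In each row, $\Delta$ is of smaller order than the stated bounds. By Theorems \ref{thm:upper} and \ref{thm:lower}, it is enough to bound $w$ from above and $\mathcal E$ from below.

In the first row, $w\le\E\|g\|_\infty\le\sqrt{2\ln(2n)}$. The uniform law on the coordinate vectors has $H_\nu(r)=\ln n$ for $0<r\le\sqrt2$. So $\mathcal E^2\ge\ln n$.

For the ball, $w\le\sqrt n$. Take $\nu$ uniform on the sphere. A cap of angular radius $\phi\le\pi/2$ has measure at most $\sin^{n-1}\phi$. Substituting $r^2=2-2\cos\phi$ gives
\[
\mathcal E^2\ge-(n-1)\int_0^{\pi/2}\sin\phi\,\ln\sin\phi\,d\phi=(n-1)(1-\ln2).
\]

For the cube, $w=nD/\sqrt{2\pi}$. Take $\nu$ uniform on the vertices, and let $h$ be the binary entropy in nats. Chernoff's bound gives $H_\nu(D\sqrt{qn})\ge n(\ln2-h(q))$ for $0<q\le1/2$. Hence
\[
\mathcal E^2\ge\frac{n^2D^2}2\int_0^{1/2}(\ln2-h(q))\,dq=\frac{2\ln2-1}8\,n^2D^2 .\qedhere
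\]
\end{proof}

These values measure how far \eqref{eq:rew} can be improved. For $n=1$, its leading term $10\,DL\sqrt T$ can be reduced to $DL\sqrt{T/(2\pi)}$ and no further, and non-convex costs are exactly as hard as linear ones. For large $n$, its coefficient of about $8n^{5/2}$ can be reduced to $0.283\,n$, but not to $0.219\,n$.

\section{Discussions on Remaining Questions}
We have not determined the constant for the cube or the ball, where a factor below $1.29$ remains. Our lower bounds for these sets use the distance distribution of random codes. Closing the gap may require knowing whether better codes can help the adversary.

Apart from Theorem \ref{thm:line}, our results let $T\to\infty$ with $\K$ fixed. The constant $C_\eps$ in Theorem \ref{thm:upper} comes from a compactness argument, and we give no estimate for it. Algorithm \ref{alg}, like \rew, keeps a score for every cell and is not efficient in high dimension. A quantitative version of Lemma \ref{lem:half} would be a first step toward sharp bounds at finite horizons.

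Theorem \ref{thm:upper} also has a consequence outside online learning. Let $h_1,\dots,h_m$ be $1$-Lipschitz, and let the adversary cycle through them with random signs. By the central limit theorem, for independent standard Gaussians $g_1,\dots,g_m$,
\[
\E\max_{x\in\K}\frac1{\sqrt m}\sum_{i=1}^mg_ih_i(x)\le\Big(\frac1{\sqrt2}+\eps\Big)w(\K)+C_\eps\Delta .
\]
The Sudakov--Fernique inequality gives only $w(\K)$ here. It would be interesting to prove this improvement without ultrametricity.

\section{Conclusion}
We found the best constants relating the regret of online non-convex optimization to the Gaussian width of the decision set. The constant is $1$ over all sets, and it is $1/\sqrt2$ in the limit where the width dominates the diameter. The interval attains the first and the simplex attains the second.

\end{document}
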